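# Deriving the Saturation Boundary Condition for Synaptic DMC from Brownian Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diffusive molecular communication (DMC) across a synapse, many neurotransmitters compete for finitely many receptors. Lotter et al. modeled this competition by a nonlinear boundary condition for the diffusion equation and tested it by simulation. In this work, we derive the homogenized boundary condition from a three-dimensional particle system in which each receptor holds at most one molecule and unbound molecules can rebind. We consider a cuboid cleft with first-order degradation and $C$ receptors in regularly spaced clusters of a fixed number of receptors. The surface reactivity and the Damköhler number are bounded, and releases of $O(C)$ molecules occur at a bounded rate. We prove that the number of bound receptors differs from the homogenized solution by $O(\sqrt C\log C)$, with sub-Gaussian tails and with constants independent of time and of the release sequence. This order is optimal up to the logarithm. For isolated receptors and laterally uniform release, the limit is the proposed condition, except that both the association and the dissociation rate are multiplied by an escape probability. For closely spaced pairs of receptors, no choice of rates makes that condition exact. The correct condition for clusters is given by a finite Markov chain.

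## I. Introduction

Chemical synapses transmit information by diffusing neurotransmitters and are a standard reference for the design of synthetic DMC systems. The received signal is the number $b(t)$ of occupied postsynaptic receptors. An occupied receptor cannot bind a second molecule, so the molecules interact and the channel is nonlinear.

Lotter, Schäfer, Zeitler, and Schober [1] proposed a deterministic description of this channel. It couples a one-dimensional concentration $c_1$ on $[0,a]$ to a signal $\hat b$ through the *saturation boundary condition*

$$-D\,\partial_x c_1(a,t)=\frac{d\hat b}{dt}=\kappa_a\Big(1-\frac{\hat b}{C}\Big)c_1(a,t)-\kappa_d\hat b. \tag{1}$$

Here $\kappa_a$ is an effective association coefficient and $\kappa_d$ is the intrinsic dissociation rate. That individual saturating receptors can be replaced by such a homogeneous surface is an assumption in [1], supported by particle simulations. For system design, one needs to know when it holds and how far the random signal can deviate from $\hat b$. The main obstacle is that a molecule which has just unbound lies on a vacant receptor. Receptor states and nearby concentrations can therefore remain strongly correlated, however large $C$ is.

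Effective rates have a long history in biophysics. Boundary homogenization goes back to Berg and Purcell [2], and partially reactive patches are treated by matched asymptotics in [3]. Shoup and Szabo [4] explained why diffusion rescales both association and dissociation. Gopich and Szabo [5] obtained approximate kinetic schemes for several binding sites in terms of escape and capture probabilities, and the Markov chain below is a scheme of their type. For the synapse, the effective coefficient is determined numerically in [6]. These works do not prove convergence of the interacting particle system.

Rigorous limits are known for neighboring models: independent particles among small absorbing holes [7], deterministic receptor equations [8], irreversible coagulation [9], and reversible reactions with a fixed interaction range [10]. Recently, Fausti and Søjmark [11] proved a mean-field limit for one-dimensional particles that are killed at a boundary with a common, history-dependent reactivity. None of these results covers reversible binding to individual single-occupancy receptors of vanishing size.

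In this work, we prove such a limit with an error bound. We assume regularly spaced receptor clusters, bounded reactivity, positive degradation, and releases of $O(C)$ molecules at a bounded rate (A1–A4 below). Under these assumptions, we obtain three results.

1. At all times, $b(t)$ is within $O(\sqrt C\log C)$ of an explicit homogenized model, with sub-Gaussian tails (Theorem 1). The comparison extends to all Lipschitz observables of the particle configuration.
2. The order $\sqrt C$ cannot be improved (Proposition 1).
3. For isolated receptors and laterally uniform release, the homogenized model is (1) with a corrected dissociation rate. For close pairs of receptors, it is not of the form (1) (Proposition 2).

The proof combines the classical coupling with a second-class particle [12] and a comparison with a product measure. This consistency–stability strategy was used by Marahrens, Menegaki, and Mouhot [13] for zero-range processes. Here, the product measure is not accurate near a receptor. We resolve this by following the second-class particle through its rebinding phase, and we carry out the comparison for exponential moments.

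Section II defines the particle system and its limit. Section III represents the difference between them, and Section IV bounds it. The results are collected in Section V, and Section VI concludes the paper.

## II. System Model

### A. Assumptions

The cleft is $\Omega=[0,a]\times[0,w]^2$, with presynaptic face $\Gamma_0=\{x_1=0\}$ and postsynaptic face $\Gamma=\{x_1=a\}$. A solute molecule $Y$ performs reflected Brownian motion with diffusion coefficient $D$ and is degraded at rate $k>0$. Its symmetric transition density, including the factor $e^{-k\tau}$, is $p_\tau(x,y)$. Its local time $L$ on $\Gamma$ is normalized by

$$\mathbb E_x\int\phi(\tau,Y_\tau)\,dL_\tau=\int\!\!\int_\Gamma p_\tau(x,y)\phi(\tau,y)\,dy\,d\tau. \tag{2}$$

For a measure $\mu$, we write $(\mu p_\tau)(y)=\int\mu(dx)p_\tau(x,y)$ and $\langle\mu,\phi\rangle=\int\phi\,d\mu$. Fix $\Lambda\ge1$ and assume the following.

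- **A1)** The face $\Gamma$ is divided into $M\ge4$ square cells of side $\ell=w/\sqrt M$, with centers $x_v$. Cell $v$ contains a cluster $S_v$ of $m$ disjoint receptor discs $S_{v,1},\dots,S_{v,m}$ of radius $r$, at distance at least $\ell/10$ from the cell boundary. All clusters are congruent. We set $S=\bigcup_vS_v$ and $C=mM$.
- **A2)** Solute molecules move independently. On a vacant disc, a molecule binds at rate $\kappa_0\,dL$, where $\kappa_0>0$. Occupied discs reflect. A bound molecule is not degraded. It unbinds at rate $\kappa_d>0$ and restarts from the uniform law $\nu_{v,i}$ on its disc.
- **A3)** The surface reactivity $\kappa=\kappa_0\pi r^2/\ell^2$ and the Damköhler number $\delta=\kappa_0r/D$ are at most $\Lambda$.
- **A4)** The synapse is initially empty. At deterministic times $0\le t_1<t_2<\cdots$, exactly $N_n\le\Lambda M$ molecules are placed independently on $\Gamma_0$ with law $q_n$. Every interval of unit length contains at most $\Lambda$ release times.

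A2 is the usual partially absorbing disc, with the unbinding rule that satisfies detailed balance. A3 covers fixed surface coverage, $r\asymp\ell$, as simulated in [1]. It also covers the regime $r\asymp\ell^2$, in which rebinding has a probability of order one. A4 allows point releases and arbitrarily long symbol sequences.

Throughout, $K$ denotes a constant that depends only on $a,w,D,k,\kappa_d,m,\Lambda$ and may grow from line to line. The same applies to $O(\cdot)$. Units are fixed, and $\ell^2$ also serves as a time step. Note that $\ell^{-1}\asymp\sqrt C$.

The method of images gives

$$p_\tau(x,y)+\sqrt\tau\,|\nabla_xp_\tau(x,y)|\le Ke^{-k\tau}G_\tau(x,y),\qquad G_\tau(x,y)=(1+\tau^{-3/2})e^{-|x-y|^2/(K\tau)}. \tag{3}$$

Consequently, uniformly in $x$,

$$\int_\Gamma p_\tau\,dy\le Ke^{-k\tau}(1+\tau^{-1/2}),\qquad\int_0^\infty\! p_\tau\,d\tau\le\frac K{|x-y|},\qquad\kappa_0\int_0^\infty\!\!\int_Sp_\tau\,dy\,d\tau\le K. \tag{4}$$

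For the last bound, the cell containing the projection of $x$ onto $\Gamma$ and its neighbors contribute at most $K\delta$. The other cells contribute at most $K\kappa\ell^2\sum|x-x_v|^{-1}\le K$.

### B. Escape and Capture Probabilities

Place a single cluster on the boundary of a half-space, without degradation. Freeze its set $B\subset\{1,\dots,m\}$ of occupied discs, and start a molecule uniformly on a disc $i\notin B$. Let $h_B(i,j)$ be the probability that it first binds to disc $j\notin B$. Let

$$\gamma_B(i)=1-\sum_{j\notin B}h_B(i,j)$$

be the probability that it never binds.

The Green function of the partially absorbed molecule is symmetric and the discs have equal areas, so $h_B(i,j)=h_B(j,i)$. Without absorption, the expected integrated binding rate of one disc is $\kappa_0\int_{\rm disc}(2\pi D|x-y|)^{-1}dy\le\delta$. Jensen's inequality therefore gives

$$e^{-m\delta}\le\gamma_B(i)<1. \tag{5}$$

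### C. Homogenized Neurotransmitter Concentration

The homogenized model consists of a concentration $c(x,t)$ and, at each $y\in\Gamma$, a distribution $\rho(y,t,B)$ over occupied sets, initially concentrated on $\emptyset$. Put $u=\ell^2c$ and $B+i=B\cup\{i\}$. The distribution $\rho$ solves the forward equation of the following Markov chain, where $i,j\notin B$ are distinct.

| Transition | Rate |
|---|---|
| $B\to B+i$ | $\gamma_B(i)\,\kappa\,u(y,t)$ |
| $B+i\to B$ | $\gamma_B(i)\,\kappa_d$ |
| $B+i\to B+j$ | $h_B(i,j)\,\kappa_d$ |

Sums over $(B,i)$ always have $i\notin B$. Define

$$J(B,i)=\kappa u\rho(B)-\kappa_d\rho(B+i),\qquad F=\sum_{B,i}\gamma_B(i)J(B,i).$$

By the symmetry of $h_B$, the forward equation says that, for every function $\phi$,

$$\sum_B\dot\rho(B)\phi(B)=\sum_{B,i}J(B,i)\Big[\phi(B+i)-\phi(B)-\sum_{j\notin B}h_B(i,j)\big(\phi(B+j)-\phi(B)\big)\Big]. \tag{6}$$

Taking $\phi(B)=|B|$ shows that $F$ is the net binding flux per cell. The concentration solves the diffusion equation with this boundary flux:

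$$c(x,t)=\sum_{t_n<t}N_n(q_np_{t-t_n})(x)-\ell^{-2}\int_0^t\!\!\int_\Gamma p_{t-s}(x,y)F(y,s)\,dy\,ds. \tag{7}$$

Let $c_t$ be the measure $c(x,t)dx$, with $N_nq_n$ added if $t=t_n$. Let $\rho_v$ and $J_v$ be the averages of $\rho$ and $J$ over cell $v$. The predicted signal is

$$\hat b(t)=\sum_v\sum_B|B|\,\rho_v(t,B).$$

**Lemma 1.** *The system (6), (7) has a unique solution with $c\ge0$ and $u$ continuous on $\Gamma\times[0,\infty)$. At all times $s$:*

1. *On $\Gamma$, we have $u\le K$ and $\ell^2c_sp_\tau\le K$ for all $\tau>0$. Hence $|J|,|F|\le K$.*
2. *If $y,y'$ lie in the same cell, then $|u(y,s)-u(y',s)|\le K\ell\log C$.*
3. *$J_v(B,i)^2\le K\rho_v(B)$.*

*Proof.* Given a continuous $u\ge0$, solve (6) and write $F=\alpha u-\beta$. The coefficients depend only on $\rho$ and satisfy $0\le\alpha\le m\kappa$ and $0\le\beta\le m\kappa_d$. With $\alpha,\beta$ frozen, (7) is a linear Volterra equation whose kernel is integrable by (4). It describes a Robin problem with nonnegative sources. By the Feynman–Kac formula, its solution is nonnegative, and it is positive once molecules have been released.

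Dropping $\alpha u$ gives an upper bound for this solution and for its free evolution $c_sp_\tau$. By (3), (4), A4, and $\operatorname{dist}(\Gamma_0,\Gamma)=a$, this bound is part 1. On a bounded time interval, the map from the old to the new $u$ satisfies

$$\|u_{\rm new}-u'_{\rm new}\|_{\Gamma\times[0,t]}\le\mathrm{const}\int_0^t\|u-u'\|_{\Gamma\times[0,s]}\,ds.$$

Picard iteration yields existence and uniqueness.

For part 2, (3) and (7) bound the difference by

$$K\ell+K\int_0^\infty e^{-k\tau}(1+\tau^{-1/2})\min(1,\ell\tau^{-1/2})\,d\tau\le K\ell\log C.$$

For part 3, fix $y$ and put $\epsilon=\rho(s,B+i)$. Since $|\dot\rho|\le K$ and $\rho(0,B+i)=0$, we have $\rho(\cdot,B+i)\ge\epsilon/2$ on an interval of length $\epsilon/(2K)$ ending at $s$. Moreover, by (5),

$$\dot\rho(B)\ge-K\rho(B)+\kappa_de^{-m\delta}\rho(B+i).$$

Hence $\rho(B+i)^2\le K\rho(B)$, and so $J(B,i)^2\le K\rho(B)$. Jensen's inequality transfers this bound to cell averages. ∎

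## III. Error Representation

A configuration $\eta$ consists of the positions of the solute molecules and the occupied sets $B_1,\dots,B_M$. We write $\eta+x$ for the insertion of one molecule at $x$, which is either a point of $\Omega$ or a vacant receptor $(v,i)$. A measurable function $g$ is *1-Lipschitz* if every insertion changes it by at most one. The signal $b$ is an example.

Let $\eta_t$ be the particle system, including any molecules released at time $t$. Let $Q_t$ be the law under which the solute molecules form a Poisson process of intensity $c_t$, each $B_v$ has law $\rho_v(t,\cdot)$, and all these are independent. We use the Mecke formula [14, Thm. 4.1]: a Poisson process $\mathcal P$ of intensity $\mu$ satisfies

$$\mathbb E\sum_{x\in\mathcal P}\Phi(x,\mathcal P-x)=\int\mathbb E\,\Phi(x,\mathcal P)\,\mu(dx).$$

In Sections III and IV, we fix $t$, a bounded 1-Lipschitz function $g$, and $\xi\in(0,1]$. For $s\le t$, set

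$$f=e^{\xi g},\qquad V_s(\eta)=\mathbb E[f(\eta_t)\mid\eta_s=\eta],\qquad\Psi(s)=Q_sV_s.$$

Before the first release, $\Psi$ equals $\mathbb Ef(\eta_t)$. At time $t$, it equals $Q_tf$. Our task is to bound the variation of $\log\Psi$.

### A. Response to One Additional Molecule

We first recall a form of Duhamel's formula. Suppose a Markov process follows a base process $Y$, except that it jumps with kernel $\Pi$ at rate $dA$, where $A$ is a continuous additive functional with finite mean. The expected value $\phi_s$ of a bounded reward at time $t$ then satisfies

$$\phi_s(x)=\mathbb E_{s,x}\Big[\phi_t(Y_t)+\int_s^t(\Pi\phi_\sigma-\phi_\sigma)(Y_\sigma)\,dA_\sigma\Big]. \tag{8}$$

To see this, take $A_s=0$ and decompose at the first jump. Then insert $e^{-A_\sigma}=1-\int_s^\sigma e^{-(A_\sigma-A_{\sigma'})}dA_{\sigma'}$ and apply the Markov property at $\sigma'$.

Now run $\eta$ together with an additional, second-class molecule $X$, which $\eta$ ignores. Using independent randomness, $X$ diffuses, is degraded, binds to receptors vacant in $\eta$, and unbinds as in A2. There is one further rule. If a molecule of $\eta$ binds at a point $y$ to the receptor held by $X$, then $X$ becomes solute at $y$.

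This exchange leaves $\eta+X$ unchanged. Hence $\eta+X$ is again a copy of the particle system. Given the whole path of $\eta$, the molecule $X$ is a time-inhomogeneous Markov process. Define the random function

$$\varphi_s(x)=\mathbb E\Big[\frac{f(\eta_t+X_t)}{f(\eta_t)}-1\ \Big|\ \text{path of }\eta,\ X_s=x\Big],$$

where a degraded molecule adds nothing. The coupling gives

$$V_s(\eta+x)-V_s(\eta)=\mathbb E[f(\eta_t)\varphi_s(x)\mid\eta_s=\eta],\qquad e^{-\xi}\le\frac{V_s(\eta+x)}{V_s(\eta)}\le e^\xi. \tag{9}$$

**Lemma 2.** *There is $\lambda\in[1/K,k/2]$ such that, for every path of $\eta$,*

$$|\varphi_s|\le\omega(s):=K\xi e^{-\lambda(t-s)}.$$

*Moreover, there are functions $\zeta_\sigma$ on $S$ with $|\zeta_\sigma|\le2\omega(\sigma)$ such that, for all $z\in\Omega$ and $s<t$,*

$$\varphi_s(z)=\int_\Omega p_{t-s}(z,y)\varphi_t(y)\,dy+\kappa_0\int_0^{t-s}\!\!\int_Sp_\tau(z,y)\zeta_{s+\tau}(y)\,dy\,d\tau. \tag{10}$$

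*Proof.* A bound $X$ becomes solute within unit time with probability at least $1-e^{-\kappa_d}$. By (4) and Jensen's inequality, a solute $X$ is degraded before it binds with probability at least $e^{-K}$, whichever receptors are vacant. This happens within time $T_0$ with probability at least $e^{-K}-e^{-kT_0}$, which is positive for a large constant $T_0$.

Iteration shows that $X$ survives from $s$ to $t$ with conditional probability at most $Ke^{-\lambda(t-s)}$. On that event, the quantity averaged in $\varphi_s$ has absolute value at most $e^\xi-1\le2\xi$, and otherwise it vanishes.

Finally, (10) is (8) for the binding jumps of $X$. If $y\in S_{v,i}$ and this disc is vacant, then $\zeta_\sigma(y)=\varphi_\sigma(v,i)-\varphi_\sigma(y)$. On occupied discs, $\zeta_\sigma=0$. ∎

### B. Interpolation between the Two Models

Let $Q_s^{v,B}$ be $Q_s$ with $B_v$ set to $B$. Let $\mathbb E_s$ and $\mathbb E_s^{v,B}$ refer to the particle system started at time $s$ from $Q_s$ and $Q_s^{v,B}$, respectively. By (9),

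$$\mathbb E_s^{v,B}f(\eta_t)=Q_s^{v,B}V_s\le e^m\Psi(s). \tag{11}$$

**Lemma 3.** *Between releases, $\Psi$ is absolutely continuous, and for almost every $s$,*

$$\begin{aligned}\Psi'(s)={}&\sum_{v,B,i}J_v(B,i)\,\mathbb E_s^{v,B}\Big[f(\eta_t)\Big(\langle\nu_{v,i},\varphi_s\rangle-\sum_{j\notin B}h_B(i,j)\varphi_s(v,j)\Big)\Big]\\&-\ell^{-2}\int_\Gamma F(y,s)\,\mathbb E_s[f(\eta_t)\varphi_s(y)]\,dy+O\big(\omega(s)\ell^{-1}\log C\big)\Psi(s).\end{aligned}\tag{12}$$

*Proof.* Let $s_1$ be the right endpoint of an interval without releases, with $V_{s_1}$ evaluated just before any release at $s_1$. Let $T_\tau$ be the semigroup under which solute molecules diffuse and degrade while the receptors are frozen. Let $\mathcal B$ be the jump operator for binding and unbinding.

The binding part of $T_\tau\mathcal B$ is defined through (2). For bounded $\Phi$, (4) gives $|T_\tau\mathcal B\Phi(\eta)|\le\mathrm{const}\,(1+\tau^{-1/2})(1+|\eta|)$, where $|\eta|$ is the number of molecules. By (8),

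$$V_s=T_{s_1-s}V_{s_1}+\int_s^{s_1}T_{\sigma-s}\mathcal BV_\sigma\,d\sigma. \tag{13}$$

The Mecke formula gives

$$Q_s\mathcal B\Phi=\sum_{v,B,i}\int\nu_{v,i}(dy)\,\big[\kappa u(y,s)\rho_v(B)-\kappa_d\rho_v(B+i)\big]\,Q_s^{v,B}\big[\Phi(\cdot+(v,i))-\Phi(\cdot+y)\big]. \tag{14}$$

The law $Q_sT_{\sigma-s}$ is again a product law, with intensity $c_sp_{\sigma-s}$ and cluster laws $\rho_v(s,\cdot)$. By (7), for every $z\in\Omega$,

$$\partial_s(c_sp_{\sigma-s})(z)=-\ell^{-2}\int_\Gamma F(y,s)p_{\sigma-s}(y,z)\,dy.$$

A Poisson law $e^{-|\mu|}\sum_n\mu^{\otimes n}/n!$ can be differentiated term by term in its intensity $\mu$. Thus $\partial_s(Q_sT_{\sigma-s}\Phi)=R_sT_{\sigma-s}\Phi$ for bounded $\Phi$, where

$$R_s\Phi=\sum_{v,B}\dot\rho_v(B)\,Q_s^{v,B}\Phi-\ell^{-2}\int_\Gamma F(y,s)\,Q_s[\Phi(\cdot+y)-\Phi]\,dy.$$

The same identity holds for $\Phi=\mathcal BV_\sigma$. Indeed, (14) also applies to the product law $Q_sT_{\sigma-s}$, and the formula for its intensity holds pointwise on $\Gamma$, so the product rule applies.

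Now apply $Q_s$ to (13). The singularity $(\sigma-s)^{-1/2}$ is integrable, so Fubini's theorem gives absolute continuity and

$$\Psi'(s)=R_sV_s-Q_s\mathcal BV_s.$$

By part 2 of Lemma 1, the first bracket in (14) equals $J_v(B,i)+O(\ell\log C)$. By (9), (11), and Lemma 2, replacing it by $J_v(B,i)$ costs $O(\omega(s)M\ell\log C)\Psi(s)$. In $R_sV_s$, use the cell average of (6) with $\phi(B)=Q_s^{v,B}V_s$. The terms $J_v(B,i)[\phi(B+i)-\phi(B)]$ cancel, and (9) turns the remaining terms into (12). ∎

## IV. Error Bounds

The two main terms in (12) can each be of order $\omega(s)C\Psi(s)$. We show that they nearly cancel. Until the proof of Lemma 6, we assume that $s'=s+\ell^2<t$.

### A. Incorporation of Rebinding

Rebinding is essentially decided by time $s'$. We first show that the other molecules rarely interfere before then, even when paths are weighted by $f(\eta_t)$.

**Lemma 4.** *Let $H_v$ be the event that $B_v$ changes during $[s,s']$. Then*

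$$\mathbb E_s^{v,B}[f(\eta_t)1_{H_v}]\le K\ell^2\Psi(s).$$

*Proof.* By the strong Markov property, it suffices to bound the expected sum of $V_\sigma(\eta_\sigma)$ over the transition times $\sigma\le s'$ of cluster $v$. The process $V_\sigma(\eta_\sigma)$ is a martingale, and its mean is at most $K\Psi(s)$ by (11). Unbinding in cluster $v$ has rate at most $m\kappa_d$ and multiplies $V_\sigma$ by at most $e^2$. It therefore contributes at most $K\ell^2\Psi(s)$.

Every binding ends a solute period of some molecule. Suppose this period starts at time $\sigma_0\ge s$ at the point $x$, and let $\eta'$ be the system with that molecule removed at $\sigma_0$. Until the molecule binds, the other molecules follow $\eta'$, which is independent of its path and its binding clock. By (2), (9), and the martingale property for $\eta'$, the conditional contribution of the period is at most

$$e\,V_{\sigma_0}(\eta'_{\sigma_0})\,a_v(x),\qquad a_v(x)=\kappa_0\int_0^{\ell^2}\!\!\int_{S_v}p_\tau(x,y)\,dy\,d\tau.$$

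There are three kinds of periods.

- *The molecule is solute at time $s$.* We use the Mecke formula. By part 1 of Lemma 1, $\langle c_s,a_v\rangle\le K\kappa_0r^2\le K\ell^2$.
- *The molecule is newly released.* There are at most $KM$ such molecules, and $a_v\le K\ell^4$ on $\Gamma_0$.
- *The molecule has just unbound.* Each receptor starts such periods at rate at most $\kappa_d$, during a time $\ell^2$. By symmetry and (4), $\sum_{v',i}\langle\nu_{v',i},a_v\rangle\le K$.

In the last two cases, (9) bounds $V_{\sigma_0}(\eta'_{\sigma_0})$ by $e$ times the value of the martingale, taken just after the release or just before the unbinding. Each kind thus contributes at most $K\ell^2\Psi(s)$. ∎

Next, consider an *isolated molecule* in $\Omega$. It starts from $\nu_{v,i}$, can bind only to the discs $j\notin B$ of cluster $v$, and never unbinds. Let $\mu_{v,B,i}$ be the solute part of its law after time $\ell^2$. Then $\mu_{v,B,i}\le\nu_{v,i}p_{\ell^2}$. Define the signed measures

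$$\Xi_v=\sum_{i\notin B_v}\frac{J_v(B_v,i)}{\rho_v(B_v)}\,\mu_{v,B_v,i}-\ell^{-2}\int_{\text{cell }v}F(y,s)\,p_{\ell^2}(y,\cdot)\,dy,\qquad\Xi=\sum_v\Xi_v,$$

where $B_v$ is the state at time $s$. States with $\rho_v(B)=0$ can be ignored, since then $J_v(B,i)=0$ by Lemma 1. Finally, define the weighted expectation $\widetilde{\mathbb E}Z=\mathbb E_s[f(\eta_t)Z]/\Psi(s)$.

**Lemma 5.** *The total signed mass of $\mathbb E_s\Xi_v$ is $O(\ell)$, and*

$$\frac{\Psi'(s)}{\Psi(s)}=\widetilde{\mathbb E}\langle\Xi,\varphi_{s'}\rangle+O\big(\omega(s)\ell^{-1}\log C\big). \tag{15}$$

*Proof.* Couple the isolated molecule with the half-space molecule of Section II-B until they reach distance $\ell\min(1/20,a/(2w))$ from $S_v$. Each of the following events has probability $O(\ell)$.

- Either molecule binds after reaching this distance. The Green function bounds give $K\kappa_0r^2/\ell$.
- The half-space molecule binds after time $\ell^2$. The bound is $K\kappa_0r^2\int_{\ell^2}^\infty\tau^{-3/2}d\tau$.
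- The isolated molecule is degraded before time $\ell^2$.

Hence, after time $\ell^2$, the isolated molecule is bound at $j$ with probability $h_B(i,j)+O(\ell)$, and $\mu_{v,B,i}$ has mass $\gamma_B(i)+O(\ell)$. The first claim now follows from the definition of $F$.

Fix a path of $\eta$ with $B_v=B$ throughout $[s,s']$. Started from $\nu_{v,i}$, the molecule $X$ agrees with the isolated molecule up to $s'$ unless it unbinds or binds to another cluster. By A1 and (3), this has probability at most

$$\kappa_d\ell^2+K\ell^2\sum_{v'\ne v}\int_0^{\ell^2}G_\tau(x_v,x_{v'})\,d\tau\le K\ell.$$

Likewise, $\varphi_s(v,j)=\varphi_{s'}(v,j)+O(\ell^2\omega(s))$ for $j\notin B$. Therefore, outside $H_v$,

$$\langle\nu_{v,i},\varphi_s\rangle-\sum_{j\notin B}h_B(i,j)\varphi_s(v,j)=\langle\mu_{v,B,i},\varphi_{s'}\rangle+O(\ell\,\omega(s)).$$

On $H_v$, all terms are $O(\omega(s))$, and Lemma 4 applies. Making this replacement in (12) thus costs $O(M\ell\,\omega(s))\Psi(s)$.

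For the membrane term, (4) and $\kappa_0|S|=m\kappa w^2$ give

$$\int_\Gamma\big|\varphi_s(y)-\langle p_{\ell^2}(y,\cdot),\varphi_{s'}\rangle\big|\,dy\le K\omega(s)\,\kappa_0\int_\Gamma\int_0^{\ell^2}\!\!\int_Sp_\tau(y,z)\,dz\,d\tau\,dy\le K\ell\,\omega(s).$$

After these two replacements, (12) becomes (15). ∎

### B. Incorporation of Receptor Competition

The function $\varphi_{s'}$ depends on all clusters, because the molecules compete for them. However, (10) expresses it through deterministic kernels with bounded coefficients. It is therefore enough to estimate the smoothed measure $\Xi p_\tau$.

**Lemma 6.** *For almost every $s<t$,*

$$\Big|\frac{\Psi'(s)}{\Psi(s)}\Big|\le K\omega(s)\Big[\sqrt C\big(\log C+(t-s)^{-1/2}\big)+\xi C\Big]. \tag{16}$$

*Proof.* If $t-s\le\ell^2$, then (12) gives the bound $K\omega(s)C$, which implies (16). We therefore assume $s'<t$.

*Step 1: Sums under the weighted law.* Under $\widetilde{\mathbb E}$, the vector $(B_1,\dots,B_M)$ has a density with respect to $\bigotimes_v\rho_v$. By (9), changing one coordinate changes this density by a factor of at most $e^{m\xi}$. Hence the conditional law of $B_v$ given $B_1,\dots,B_{v-1}$ has a density in $[e^{-m\xi},e^{m\xi}]$ with respect to $\rho_v$.

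For functions $Z_v$ of $B_v$, split $\sum_vZ_v$ into its successive conditional means and a martingale. Bounding the martingale in $L^2$ gives

$$\widetilde{\mathbb E}\Big|\sum_vZ_v\Big|\le\sum_v|\mathbb E_sZ_v|+K\xi\sum_v\mathbb E_s|Z_v|+K\Big(\sum_v\mathbb E_sZ_v^2\Big)^{1/2}. \tag{17}$$

*Step 2: One cluster.* Take $Z_v=(\Xi_vp_\tau)(y)$ and $\theta=\tau+\ell^2$. Up to their coefficients, the measures in $\Xi_v$ are dominated by averages of $p_{\ell^2}(x,\cdot)$ over points $x$ of cell $v$. Part 3 of Lemma 1 and (3) give

$$(\mathbb E_sZ_v^2)^{1/2}\le Ke^{-k\tau}G_\theta(x_v,y). \tag{18}$$

We claim that also

$$|\mathbb E_sZ_v|\le K\ell(1+\theta^{-1/2})e^{-k\tau}G_\theta(x_v,y). \tag{19}$$

For $\tau\le\ell^2$, this follows from (18). For $\tau>\ell^2$, Lemma 5 gives

$$\mathbb E_sZ_v=O(\ell)\,p_\tau(x_v,y)+\int[p_\tau(z,y)-p_\tau(x_v,y)]\,(\mathbb E_s\Xi_v)(dz).$$

The density of $\mathbb E_s\Xi_v$ is at most $K\ell^{-3}e^{-|z-x_v|^2/(K\ell^2)}$ in absolute value. Integrating the gradient bound (3) along the segment from $x_v$ to $z$ bounds the bracket by

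$$K|z-x_v|\,\tau^{-1/2}e^{-k\tau}G_\tau(x_v,y)\,e^{|z-x_v|^2/(K_1\tau)}.$$

We may take $K_1$ as large as needed by enlarging the constant in $G$. Since $\tau>\ell^2$, the last factor is then absorbed by the Gaussian density, and (19) follows.

*Step 3: All clusters.* Let $d$ be the distance from $y$ to $\Gamma$. Since $\theta\ge\ell^2$, summation over the cells gives, for $n=1,2$,

$$\sum_vG_\theta(x_v,y)^n\le K\ell^{-2}\min(\theta,1)(1+\theta^{-3/2})^ne^{-nd^2/(K\theta)}.$$

Together with (17)–(19), this yields

$$\widetilde{\mathbb E}|(\Xi p_\tau)(y)|\le Ke^{-k\tau}(1+\theta^{-1/2})e^{-d^2/(K\theta)}\Big[\frac{1+\theta^{-1/2}}{\ell}+\frac\xi{\ell^2}\Big]. \tag{20}$$

*Step 4: Integration.* Insert (10) at time $s'$ into (15). By Lemma 2,

$$|\widetilde{\mathbb E}\langle\Xi,\varphi_{s'}\rangle|\le K\xi\int_\Omega\widetilde{\mathbb E}|(\Xi p_{t-s'})(y)|\,dy+K\int_0^{t-s'}\omega(s'+\tau)\sup_{y\in\Gamma}\widetilde{\mathbb E}|(\Xi p_\tau)(y)|\,d\tau.$$

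In the first term, $\theta=t-s$ and $\int_\Omega(1+\theta^{-1/2})e^{-d^2/(K\theta)}dy\le K$. By (20), this term is at most

$$K\omega(s)\big[\ell^{-1}(1+(t-s)^{-1/2})+\xi\ell^{-2}\big].$$

In the second term, $\omega(s'+\tau)e^{-k\tau}\le K\omega(s)e^{-k\tau/2}$ and $\int_0^\infty e^{-k\tau/2}(\tau+\ell^2)^{-1}d\tau\le K\log C$. By (20), this term is at most $K\omega(s)[\ell^{-1}\log C+\xi\ell^{-2}]$. This proves (16). ∎

### C. Incorporation of Releases

At a release, the particle system receives exactly $N_n$ molecules, whereas $Q_s$ receives a Poisson number.

**Lemma 7.** *At a release time $t_n\le t$, the jump of $\log\Psi$ has absolute value at most $K\omega(t_n)(\sqrt C+\xi C)$.*

*Proof.* Let $U(N)$ be the mean of $V_{t_n}$ when $N$ independent molecules of law $q_n$ are added to a sample of $Q$ taken just before the release. Then $\Psi$ jumps from $U(N_n)$ to $\mathbb EU(N_n+Z)$, where $N_n+Z$ is Poisson with mean $N_n$.

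By (9) and Lemma 2, $\log U$ is Lipschitz with constant $\epsilon=\min(\xi,e\,\omega(t_n))\le1$. Jensen's inequality bounds the jump of $\log\Psi$ from below by $-\epsilon\sqrt{N_n}$. For the upper bound, use $e^{|z|}\le|z|+e^z+e^{-z}-1$ and $\mathbb Ee^{\pm\epsilon Z}\le e^{\epsilon^2N_n}$ to obtain

$$\mathbb Ee^{\epsilon|Z|}\le\epsilon\sqrt{N_n}+2e^{\epsilon^2N_n}-1\le e^{\epsilon\sqrt{N_n}+2\epsilon^2N_n}.$$

The claim follows from $N_n\le\Lambda M$. ∎

## V. Results

### A. Accuracy of the Homogenized Model

**Theorem 1.** *Assume A1–A4 and $k>0$. There is a constant $K$, depending only on $a,w,D,k,\kappa_d,m,\Lambda$, such that for every $t\ge0$, every 1-Lipschitz $g$, and every $\xi\in(0,1]$,*

$$\big|\log\mathbb Ee^{\xi g(\eta_t)}-\log Q_te^{\xi g}\big|\le K\big(\xi\sqrt C\log C+\xi^2C\big). \tag{21}$$

*In particular,*

$$|\mathbb Eg(\eta_t)-Q_tg|\le K\sqrt C\log C,\qquad\mathbb E|b(t)-\hat b(t)|\le K\sqrt C\log C, \tag{22}$$

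*and, for all $z\ge0$,*

$$\mathbb P\Big(\sup_{t\le s\le t+1}|b(s)-\hat b(s)|>K\sqrt C\log C+z\Big)\le Ke^{-z^2/(KC)}. \tag{23}$$

*Proof.* For bounded $g$, integrate (16) and add the jumps from Lemma 7. Both $\int_0^t\omega(s)(1+(t-s)^{-1/2})ds$ and $\sum_{t_n\le t}\omega(t_n)$ are at most $K\xi$. This proves (21). Unbounded $g$ follows by truncation, since $|g(\eta)-g(\emptyset)|\le|\eta|$. Dividing by $\xi$ and letting $\xi\to0$ gives the first bound in (22).

Under $Q_t$, the signal is a sum of $M$ independent variables in $[0,m]$, with mean $\hat b(t)$. Hoeffding's lemma and (21) give

$$\log\mathbb Ee^{\pm\xi(b(t)-\hat b(t))}\le K\xi\sqrt C\log C+K\xi^2C.$$

Only $0<z\le C$ needs to be considered. Markov's inequality with $\xi=z/(2KC)$ then gives (23) at a single time. Integration over $z$ gives the second bound in (22).

For the supremum, divide $[t,t+1]$ into $\lceil\sqrt C\rceil$ equal intervals. On each interval $[s_0,s_1]$, the function $\hat b$ varies by $O(\sqrt C)$, and

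$$b(s_0)-W\le b(s)\le b(s_1)+W,$$

where $W$ counts the unbindings in that interval. The variable $W$ is dominated by a Poisson variable of mean $\kappa_d\sqrt C$, so $\mathbb P(W>K\sqrt C+z)\le e^{-z}\le e^{-z^2/C}$. A union bound introduces a factor $O(\sqrt C)$, which is absorbed by enlarging the term $K\sqrt C\log C$. ∎

Theorem 1 turns the deterministic model into a reliability guarantee. Suppose that, for every symbol sequence, $\hat b$ lies at least $\epsilon C$ on the correct side of a detection threshold at the sampling time. If $\epsilon\ge KC^{-1/2}\log C$, then the symbol error probability of the particle channel is at most $Ke^{-\epsilon^2C/K}$. This bound includes saturation, rebinding, and all intersymbol interference, and it does not depend on the length of the transmission.

### B. Optimality of the Error Order

For Propositions 1 and 2, we fix $\kappa,\delta>0$ and the shape of the cluster in units of $r$, and let $M\to\infty$. Then $r=\kappa\ell^2/(\pi D\delta)$, and $h_B$ and $\gamma_B$ do not depend on $M$ by Brownian scaling. We consider a single release of $N$ molecules at time zero, uniformly on $\Gamma_0$. The normalized signal $\vartheta=\hat b/C$ then depends on $N$ and $M$ only through $N/M$.

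**Proposition 1.** *In this setting, for each $t>0$ there is $\epsilon>0$ such that, for all large $M$,*

$$\max_{N\le M}\mathbb E|b(t)-\hat b(t)|\ge\epsilon\sqrt C.$$

*Proof.* Write $\hat b_N$ for $\hat b(t)$. Positivity of $u$ gives $\hat b_M=\epsilon_1M$, with $\epsilon_1>0$ independent of $M$. Mass balance gives $\hat b_N\le N$. Thus $\hat b_N$ increases by at least $\epsilon_1M/2$ between $N=\lceil\epsilon_1M/4\rceil$ and $N=M$. For any fixed $\epsilon_2>0$ and large $M$, this range therefore contains $N,N'$ with

$$|N-N'|\le\epsilon_2\sqrt M,\qquad|\hat b_N-\hat b_{N'}|\ge\epsilon_1\epsilon_2\sqrt M/4.$$

The law of $b(t)$ depends on $N$ only through the number of molecules that reach $\Gamma$ before degradation. This number is binomial, with a fixed success probability in $(0,1)$. Increasing $N$ by one changes its law by $O(N^{-1/2})$ in total variation. For small $\epsilon_2$, the two laws of $b(t)$ are therefore within total variation distance $1/2$. The two expected errors then sum to at least $|\hat b_N-\hat b_{N'}|/2$. ∎

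### C. Impact of Rebinding and Clustering on the Boundary Condition

If every $q_n$ is uniform on $\Gamma_0$, the solution of (6), (7) does not depend on the lateral coordinates. The model is then one-dimensional, with $c_1=w^2c$. For point releases, the limit in Theorem 1 keeps its lateral dependence.

For isolated receptors ($m=1$), put $\gamma=\gamma_\emptyset(1)$. The one-dimensional boundary condition is

$$-D\,\partial_xc_1(a,t)=\frac{d\hat b}{dt}=\gamma\kappa\Big(1-\frac{\hat b}C\Big)c_1(a,t)-\gamma\kappa_d\,\hat b. \tag{24}$$

This is (1) with $\kappa_a=\gamma\kappa$ and with $\kappa_d$ replaced by $\gamma\kappa_d$. The default parameters of [1] have $\delta\approx7\times10^{-4}$, so $1-\gamma<10^{-3}$ by (5). The correction is negligible there, which is consistent with the agreement reported in [1].

For pairs ($m=2$), let $\gamma_0$ and $\gamma_1$ be the escape probabilities when the other disc is vacant and occupied, respectively. Then $\gamma_0<\gamma_1$. Let $P_n$ be the probability under $\rho$ that $n$ discs are occupied. By (6),

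$$\dot P_2=\gamma_1(\kappa uP_1-2\kappa_dP_2),\qquad2\dot\vartheta=\gamma_0(2\kappa uP_0-\kappa_dP_1)+\dot P_2.$$

Since $2\vartheta=P_1+2P_2$, it follows that

$$\dot\vartheta=\gamma_0\big[\kappa u(1-\vartheta)-\kappa_d\vartheta\big]+\frac12\Big(1-\frac{\gamma_0}{\gamma_1}\Big)\dot P_2. \tag{25}$$

Neither correction can be removed by fitting rates.

**Proposition 2.** *Consider the setting of Section V-B.*

1. *If $m=1$ and $N>0$, no value of $\kappa_a$ makes (1), with the intrinsic rate $\kappa_d$, reproduce $\hat b$ at all times.*
2. *If $m=2$, no pair of rates in (1) reproduces $\hat b$ at all times and for all ratios $N/M\in(0,1]$.*

*Proof.* If the signals of the two models coincide, then so do their fluxes and, by (7), their concentrations. In normalized form, (1) with general rates reads $\dot\vartheta=\kappa'u(1-\vartheta)-\kappa_d'\vartheta$.

For part 1, comparison with (24) gives

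$$(\kappa'-\gamma\kappa)\,u(1-\vartheta)=(1-\gamma)\kappa_d\vartheta.$$

Since $\vartheta\not\equiv0$ and $\gamma<1$, the function $u(1-\vartheta)$ is a constant multiple of $\vartheta$. Then $\vartheta$ solves a homogeneous linear differential equation with $\vartheta(0)=0$, a contradiction.

For part 2, comparison with (25) gives constants $A,A'$ such that

$$Au(1-\vartheta)-A'\vartheta=\tfrac12(1-\gamma_0/\gamma_1)\dot P_2.$$

Let $n=N/M\to0$. On $[0,1]$, Gronwall's inequality gives $u,\vartheta=O(n)$ and $\dot P_2=O(n^2)$. It also gives $\vartheta=n\vartheta_{\rm lin}+O(n^2)$, where $\vartheta_{\rm lin}\not\equiv0$ solves the linearized model.

If $A\ne0$, then $u=(A'/A)\vartheta+O(n^2)$, and (25) forces $\vartheta=O(n^2)$. If $A=0\ne A'$, the same conclusion is immediate. Both cases contradict $\vartheta_{\rm lin}\not\equiv0$. Hence $A=A'=0$ and $P_2\equiv0$, which is impossible because $u>0$ after the release. ∎

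By Theorem 1, in both cases any fixed fit of this kind misses the expected particle signal by an amount proportional to $C$, for some release size and at some time, as $M\to\infty$.

## VI. Conclusions

Under A1–A4, we have derived a saturation boundary condition from interacting Brownian molecules and individual receptors. The error bound holds at all times, has sub-Gaussian tails, and is optimal up to one logarithm. For isolated receptors, it confirms the form of the condition proposed in [1] and identifies its rates. For clusters, it shows that the limit is governed by the distribution of occupancy patterns.

We have not evaluated the constant $K$, so the bounds do not give a numerical error for a particular synapse. Random receptor placement, unbounded Damköhler numbers, the removal of the logarithm, and the limiting law of the fluctuations at scale $\sqrt C$ are not settled here.
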